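# Efficient Estimation of Subpopulation Sizes from Counters that See the Same Trips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs, Marion and Patout proved that the maximum likelihood estimator of the numbers of trips by purpose is consistent and asymptotically Gaussian when traffic counts are independent Poisson variables. Independence fails as soon as a trip passes two counters. This paper extends their theorem to such dependent counts, with no restriction on how the number of counters grows with the population. We assume known trip laws satisfying two-sided density bounds, a linear identifiability condition, and positive subpopulation sizes of the same order. We obtain the asymptotic Fisher information explicitly, and show that the exact maximum likelihood estimator and a one-step estimator attain the resulting bound. On a street with through traffic and evenly spread counters, the best linear unbiased estimator is efficient if and only if the number of counters is negligible compared with the number of trips.

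## 1 Introduction

Automatic counters tell a city how many pedestrians and cyclists use a street, without identifying any of them. They do not tell why these people travel. Planning requires the numbers of trips made for work, shopping or leisure, and these must be inferred from aggregated counts.

Azaïs, Marion and Patout [1] turn this into a parametric problem. Each of $K$ journey types has a known attendance function $a_k(i,x)$, the probability that a trip passes location $x$ during time step $i$. The counts are independent Poisson variables with means $\sum_k N_ka_k(i,x)$. Their main theorem states that, with $J$ randomly placed counters, the Maximum Likelihood Estimator (MLE) of $N$ is consistent and asymptotically Gaussian at rate $J^{-1/2}$.

The same article derives attendance from individual trajectories. However, counts produced by trajectories are not independent, because neighbouring counters see nearly the same people. We show below that, on such data, confidence ellipsoids based on independence have average coverage $O(J^{-K/2})$.

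We therefore keep the Poisson marginals and remove independence. Under the three hypotheses of Section 3.1, we prove that the exact MLE is asymptotically Gaussian and efficient, with an explicit covariance. The number of counters may be bounded, comparable to the number of trips, or much larger. For positive subpopulation sizes, the theorem of [1] is the special case in which nobody is counted twice. We also give an efficient estimator that avoids the exact likelihood, and locate the threshold at which linear estimators stop being efficient.

Inference from dependent link counts is the subject of network tomography [10, 4]. Gaussian approximation of aggregated counts is common there and in collective graphical models [9], where it is justified by the central limit theorem in fixed dimension. That argument does not determine the information in a single observation of growing dimension. Le Cam and Yang [8] study in general when local asymptotic normality survives a loss of information.

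Two other lines of work are close to ours. Duval and Hoffmann [3] follow the Fisher information of a discretely observed compound Poisson process across sampling scales, and construct a one-step estimator. Our one-site information is a multivariate version of theirs, but their increments are independent. In the broken sample problem [2, 5], paired observations lose their links, as the two ends of a trip do here. Counting data suffer both losses, aggregation and unlinking, and our formula describes their combined effect. The proof uses the Poisson chaos expansion [7] and the normal approximation of [6], where iterated differences also serve to bound variances from below.

Section 2 describes the data and a guiding example. Section 3 states the asymptotic results, and Section 4 treats explicit approximations of the MLE. Section 5 checks the hypotheses from individual journeys. The remaining proofs are in Appendices A, B and C.

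## 2 Setting of the problem

### 2.1 From trips to records

Place counters at $x_0<\dots<x_J$ on a street. Let $P(i,x)$ be the number of passages at $x$ during the time step $T_i$, $i\le I$. One trip contributes a step function to $x\mapsto(P(i,x))_{i\le I}$, which we call its *profile*. The profile jumps at the origin, at the destination, and where the traveller stands when the time step changes.

The counters reveal the sum of the profiles at $x_0$ and the sum of the jumps inside each gap $(x_{j-1},x_j]$. Jumps may cancel, and jumps of the same trip are not linked. The following definitions retain this structure.

Fix integers $K,R,d\ge1$ and $d'\ge0$, and finite sets $V\subset\mathbb Z^d\setminus\{0\}$ and $\mathcal B\subset\mathbb Z^{d'}$. There are $J$ *sites*, with weights $w_j>0$ summing to one. A *mark* is a pair $m=(j,v)$ consisting of a site and a jump $v\in V$. A *record* is a list
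$$\omega=(b;m_1,\dots,m_r),\qquad b\in\mathcal B,\quad m_l=(j_l,v_l),\quad 0\le r\le R,$$
and $b$ is its *base*. The record $(0;\emptyset)$ is called empty. The hidden and observed contributions of $\omega$ are
$$\xi(\omega)=\Big(b,\big(\#\{l:m_l=m\}\big)_m\Big),\qquad y(\omega)=\Big(b,\big(\textstyle\sum_{l:j_l=j}v_l\big)_{j\le J}\Big).$$
Summing over all records gives the hidden vector $X=(B,(M_{j,v})_{j,v})$ and the observation
$$Y=(B,(Y_j)_j),\qquad Y_j=\sum_{v\in V}vM_{j,v}.$$

### 2.2 Guiding example: definition

Our example is the individual-based model of [1, Section 5.1] on $[0,1]$. For each journey type, the speed, the destination and the pair (origin, starting time) are independent. The traveller moves straight to the destination at constant speed. We assume the following.

- Origins and destinations have densities bounded above and away from zero on $[0,1]$.
- The conditional density of the starting time is bounded, and is bounded away from zero on the observation period $T_1\cup\dots\cup T_I$.
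- Speeds lie in $[s_-,s_+]$ with $1/s_-<\min_i|T_i|$, so trips are shorter than a time step.
- For a fixed $\eta>0$, the counters lie in $[\eta,1-\eta]$ and $x_J-x_0\ge\eta$.
- The smallest eigenvalue of $\Gamma=(J+1)^{-1}\sum_{i,j}a(i,x_j)a(i,x_j)^\top$ is bounded away from zero, where $a=(a_k)_{k\le K}$.

The last two conditions correspond to the positivity and linear independence of attendance required in [1]. Indeed, attendance vanishes at both ends of the street.

The sites are the gaps, with $w_j=(x_j-x_{j-1})/(x_J-x_0)$. The base of a trip is its profile at $x_0$, and its marks are its jumps in $(x_0,x_J]$, listed from left to right. Thus $d=d'=I$, $R=3$, and
$$V=\{\pm e_i:i\le I\}\cup\{\pm(e_{i+1}-e_i):i<I\}.$$
The vector $Y$ is in linear bijection with the counts.

## 3 Statistical model

### 3.1 Statistical framework

Under $\mathbb P_N$, the numbers $Z_k$ of records of type $k$ are independent Poisson variables with means $N_k$. Given these numbers, the records are independent, and those of type $k$ have a known law $Q_k$. In the guiding example, $P(i,x)$ is then Poisson with mean $\langle N,a(i,x)\rangle$, as in [1].

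We let a scale parameter $n$ tend to infinity, with $\theta=N/n$ in a fixed compact subset of $(0,\infty)^K$. **The number of sites, the weights and the laws $Q_k$ may all depend on $n$.** Put $Q=\sum_kQ_k$. We assume the following for a fixed constant $C_0$.

**(H1) Bounded densities.** Every record satisfies $Q(b;m_1,\dots,m_r)\le C_0w_{j_1}\cdots w_{j_r}$.

**(H2) Elementary records.** For each mark $m=(j,v)$, some record $\sigma(m)=(b(m);m)$, called its *singleton*, satisfies $Q(\sigma(m))\ge w_j/C_0$. The *unit records* $\iota_i=(e_i;\emptyset)$, $i\le d'$, satisfy $Q(\iota_i)\ge1/C_0$.

**(H3) Linear identifiability.** Some linear map $\Pi$ with values in $\mathbb R^K$ satisfies $|\Pi y(\omega)|\le C_0$ on the support of $Q$, and $\int\Pi y\,dQ_k=e_k$ for every $k$.

By (H3), $\widetilde N=\Pi Y$ is an unbiased estimator. Let $\mathcal L(\nu)$ be the exact likelihood of $Y$, let $S(\nu)=\nabla\log\mathcal L(\nu)$, and let $\mathcal F(\nu)=\operatorname{Cov}_\nu S(\nu)$ be the exact Fisher information. The MLE $\widehat N$ is any maximizer of $\mathcal L$ on $\mathbb R_+^K$.

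To describe $\mathcal F$, consider first an isolated site. For $\lambda\in(0,\infty)^V$, let $p_\lambda$ be the law of $\sum_vvM_v$, where the $M_v$ are independent Poisson variables with means $\lambda_v$. Its scores and its information matrix are
$$s_v(y)=\frac{p_\lambda(y-v)}{p_\lambda(y)}-1,\qquad F(\lambda)=\operatorname{Cov}_{p_\lambda}\big((s_v)_{v\in V}\big).$$
Lemma 5 shows that $F(\lambda)$ is invertible and that
$$\Xi(\lambda)=F(\lambda)^{-1}-\operatorname{diag}(\lambda)$$
is positive semidefinite. This matrix measures what is lost by summing the jumps.

In the full model, write $\mathbb E_NX=AN$, $\Sigma=\operatorname{Cov}_NX$ and $\lambda_j=(\mathbb E_NM_{j,v})_v$. Let $\Xi$ be block diagonal, with a zero block for the base and the block $\Xi_j=\Xi(\lambda_j)$ for site $j$. Define
$$\boxed{\ \mathcal I(N)=A^\top(\Sigma+\Xi)^{-1}A.\ }\tag{1}$$
This formula involves only the first two moments of the records and the one-site laws $p_{\lambda_j}$.

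Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the sites. Limits hold along every sequence of models satisfying the hypotheses. In particular, they are uniform in $J$.

### 3.2 Asymptotic results for any number of counters

**Theorem 1.** *Assume (H1)–(H3), with $N/n$ in a compact subset of $(0,\infty)^K$.*

*(a) We have $\mathcal F(N)=\mathcal I(N)+o(1/n)$ and $(c/n)\,\mathrm{Id}\preceq\mathcal I(N)\preceq\operatorname{diag}(1/N_k)$.*

*(b) The model is locally asymptotically normal. Uniformly for $h$ in bounded sets,*
$$\log\frac{\mathcal L(N+\sqrt n\,h)}{\mathcal L(N)}=\sqrt n\,h\cdot S(N)-\frac n2\,h^\top\mathcal I(N)h+o_{\mathbb P}(1),$$
*and $\mathcal I(N)^{-1/2}S(N)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.*

*(c) The MLE exists and satisfies $\mathbb P_N(|\widehat N-N|>u\sqrt n)\le Ce^{-cu^2}$ for $0\le u\le c\sqrt n$. Moreover,*
$$\widehat N-N=\mathcal I(N)^{-1}S(N)+o_{\mathbb P}(\sqrt n),\qquad \mathcal I(N)^{1/2}(\widehat N-N)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),$$
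*and for $\varepsilon\in(0,1)$,*
$$\mathbb P_N\Big((\widehat N-N)^\top\mathcal I(\widehat N)(\widehat N-N)\le\chi^2_{K,1-\varepsilon}\Big)\to1-\varepsilon.$$

By (b) and the convolution theorem [12, Theorem 3.11.2], the limit law of any regular estimator is that of the MLE convolved with another law, along subsequences where $n\mathcal I(N)$ converges. This is the sense in which the MLE is efficient.

The microscopic model of [1] has exactly $N_k$ trips of type $k$. The same estimator also covers that case.

**Corollary 2.** *Assume in addition that the $N_k$ are integers and that each $Q_k$ gives mass at least $c$ to the empty record. If there are exactly $N_k$ records of type $k$, then*
$$\big(\mathcal I(N)^{-1}-\operatorname{diag}(N)\big)^{-1/2}(\widehat N-N)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$

### 3.3 Independent counters as a special case

Consider the statistical model of [1], and call its population vector $\theta\in(0,\infty)^K$. Attendance functions are positive, continuous and linearly independent on a compact set. The counters are drawn from a positive density $f_c$, and we condition on their positions.

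Take the counters themselves as sites, with $w_j=1/J$, $d'=0$ and $V=\{e_1,\dots,e_I\}$. Put $n=\alpha J$, where $\alpha=I\max_{k,i,x}a_k(i,x)$, and $N=n\theta$. Let $Q_k$ give mass $a_k(i,x_j)/n$ to the record with the single mark $(j,e_i)$, and the remaining mass to the empty record. Then $Y$ has exactly the law assumed in [1].

Hypotheses (H1) and (H2) are immediate. The matrix $\Gamma=J^{-1}\sum_{i,j}a(i,x_j)a(i,x_j)^\top$ almost surely has a positive definite limit. Hence (H3) holds for large $J$, with $\Pi y=\alpha\Gamma^{-1}\sum_{i,j}a(i,x_j)y_{j,i}$.

Here $\Xi=0$ and $\Sigma$ is diagonal, so almost surely
$$\frac{n^2}{J}\,\mathcal I(N)\longrightarrow\sum_i\int\frac{a(i,x)a(i,x)^\top}{\langle\theta,a(i,x)\rangle}f_c(x)\,dx .$$
Theorem 1(c) thus gives the central limit theorem and the confidence regions of [1] for $\widehat N/n$. Its tail bound gives strong consistency by the Borel–Cantelli lemma. Positivity of $\theta$ is necessary for the Gaussian limit, since the estimator is nonnegative.

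## 4 Approximation of the maximum likelihood estimator

The exact likelihood sums over all collections of trips compatible with the counts. We give two estimators that avoid this sum.

Write vectors of the same size as $X$ as $\Psi=(\beta,(\psi_j)_j)$, with $\beta\in\mathbb R^{d'}$ and $\psi_j\in\mathbb R^V$. Let
$$\mathbb L=\{(\gamma\cdot v)_{v\in V}:\gamma\in\mathbb R^d\},$$
and let $\bar\psi_j$ be the orthogonal projection of $\psi_j$ on $\mathbb L$. Then $\bar\psi_j\cdot M_j$ is a linear function of $Y_j$, and is therefore observed. Finally, put $t_j=nw_j$. By (H1) and (H2), $ct_j\le\lambda_{j,v}\le Ct_j$.

### 4.1 A one-step estimator

Evaluate the matrices of Section 3.1 at a trial value $\nu$. For $h\in\mathbb R^K$, set
$$\Psi^h=(\beta,(\psi_j)_j)=n(\Sigma+\Xi)^{-1}Ah,\qquad \chi_j(y)=\sum_v\big(F(\lambda_j)^{-1}\psi_j\big)_v\frac{p_{\lambda_j}(y-v)}{p_{\lambda_j}(y)}.$$
Let $\ell=\log n$, and let $\bar\chi_j$ be $\chi_j$ clipped to $[-\ell^2,\ell^2]$. Define the statistic
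$$W^h_\nu=\beta\cdot B+\sum_{t_j>\ell}\bar\psi_j\cdot M_j+\sum_{t_j\le\ell}\bar\chi_j(Y_j).\tag{2}$$
It is linear at busy sites and nonlinear at the others.

Following Le Cam's discretization device [11, Section 5.7], let $\nu$ be a point of $\sqrt n\,\{1,2,\dots\}^K$ nearest to $\widetilde N$. Put
$$\widehat N^{\rm os}=\nu+\big(n\mathcal I(\nu)\big)^{-1}\big(W^{e_k}_\nu-\mathbb E_\nu W^{e_k}_\nu\big)_{k\le K},$$
where $\nu$ is held fixed in the expectation. This requires only one-site distributions and linear systems of size $d'+J|V|$.

**Theorem 3.** *Under the hypotheses of Theorem 1, $\widehat N^{\rm os}=\widehat N+o_{\mathbb P}(\sqrt n)$.*

### 4.2 Linear estimators

Among the linear unbiased estimators, let $\Pi_\nu Y$ be the one with smallest covariance under $\mathbb P_\nu$. Write this covariance as $\mathcal I_{\rm lin}(\nu)^{-1}$. This is generalized least squares with the true covariance of the counts. Let $\widehat N^{\rm lin}=\Pi_\nu Y$, with $\nu$ chosen as above.

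**Theorem 4.** *(a) Under the hypotheses of Theorem 1,*
$$0\preceq\mathcal I(N)-\mathcal I_{\rm lin}(N)\preceq\frac{CJ}{n^2}\,\mathrm{Id}.$$
*If $J/n\to0$, then $\widehat N^{\rm lin}=\widehat N+o_{\mathbb P}(\sqrt n)$.*

*(b) In the guiding example, suppose that $J\sum_jw_j^2$ is bounded, as it is for equally spaced counters. Then $\mathcal I_{\rm lin}(N)^{-1}=\mathcal I(N)^{-1}+o(n)$ if and only if $J/n\to0$.*

### 4.3 Guiding example: estimation results

By Section 5, all the preceding results apply to the guiding example. When counters are few compared with trips, no nonlinear treatment improves on generalized least squares to first order. Once evenly spread counters are as numerous as trips, they partly resolve individual jumps, and the statistic (2) recovers strictly more information.

Adding counters never brings the error below order $\sqrt n$. More precisely, for any estimator $N^*$ and any compact box $\Theta\subset(0,\infty)^K$, Appendix C shows that
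$$\int_\Theta\mathbb P_{n\theta}\big(|N^*-n\theta|\le\rho\big)\,d\theta\le C(\rho/\sqrt n)^K.\tag{3}$$
An ellipsoid computed under independence has radius $O(\sqrt{n/J})$. On data generated by trajectories, its average coverage is therefore $O(J^{-K/2})$, whatever its centre.

## 5 Checking the hypotheses from individual journeys

### 5.1 One street

Let $\tau_0<\dots<\tau_I$ be the endpoints of the time steps. Denote the origin, starting time and destination of a trip by $x^0,t^0,x^e$.

A trip contains at most one instant $\tau_i$. At speed $s$, its jumps lie among the points
$$x^0,\qquad x^0\pm s(\tau_i-t^0),\qquad x^e.$$
For each $s$, each $i$ and each sign, this triple has a density bounded by $C/s_-$. Integrating over the gaps proves (H1).

For (H2), call $[0,\eta)$ and $(1-\eta,1]$ the margins. The elementary records are produced as follows.

| Record | Trip |
|---|---|
| unit $\iota_i$ | left margin to right margin, within $T_i$ |
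| singleton of $(j,e_i)$ | gap $j$ to right margin, within $T_i$ |
| singleton of $(j,-e_i)$ | left margin to gap $j$, within $T_i$ |
| singleton of $(j,e_{i+1}-e_i)$ | left margin to right margin, in gap $j$ at time $\tau_i$ |
| singleton of $(j,e_i-e_{i+1})$ | right margin to left margin, in gap $j$ at time $\tau_i$ |

In the first three rows, the admissible starting times contain an interval of length $|T_i|-1/s_-$. In the last two, they contain a subinterval of $T_i$ of length $(x_j-x_{j-1})/s_+$. The lower density bounds give probability at least $c$ in the first row and at least $cw_j$ in the others.

For (H3), take $\widetilde N=\Gamma^{-1}(J+1)^{-1}\sum_{i,j}a(i,x_j)P(i,x_j)$. It is unbiased. Each trip contributes a bounded amount, because it passes each counter at most once. Finally, trips confined to a margin have empty records, so Corollary 2 applies.

### 5.2 Networks

Suppose that counters cover a fixed number of disjoint street segments of a network, each of length bounded below. Take all gaps as sites, and let the base list the profile at the first counter of each segment. Routes may be random and may cross several segments, but do not visit a point twice.

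Hypothesis (H1) holds if every trip has boundedly many jumps on these segments, all in $V$, whose positions have bounded joint densities. Hypothesis (H2) holds if, around each segment, a fixed positive fraction of the trips behave as in Section 2.2 and meet no other segment. Hypothesis (H3) follows from the same condition on $\Gamma$. Theorems 1, 3 and 4(a) then apply.

## Concluding remarks

Formula (1) separates two features of counting data. The matrix $\Sigma$ accounts for trips shared between counters. The matrix $\Xi$ accounts for jumps merged between neighbouring counters. Together they determine the best attainable precision at every density of sensors.

Our proofs require known trip laws, error-free counters, and fixed numbers of journey types and time steps. They also exclude jumps whose positions are deterministically related, as happens when a trip at constant speed spans many time steps. We do not know the correct information in that case.

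## A Asymptotic study of the maximum likelihood estimator

We first bound the exact information by (1). We then show that the statistic (2) attains this bound, which forces it to be close to the exact score.

### A.1 Poisson functionals

Let $G$ be a square-integrable function of a Poisson process $\zeta$ with intensity $\pi$ on a finite set. Put $D_\omega G=G(\zeta+\delta_\omega)-G(\zeta)$, and define the kernels $g_r(\omega_1,\dots,\omega_r)=\mathbb E D_{\omega_1}\cdots D_{\omega_r}G$. By [7],
$$\operatorname{Var}G=\sum_{r\ge1}\frac1{r!}\int g_r^2\,d\pi^{\otimes r}.\tag{4}$$
Conversely, every sequence of symmetric kernels with a finite sum arises in this way. Newton's formula for finite differences gives
$$\mathbb EG(\zeta+\delta_{\omega_1}+\dots+\delta_{\omega_r})-\mathbb EG=\sum_{\emptyset\ne E\subset\{1,\dots,r\}}g_{|E|}(\omega_E).\tag{5}$$

We also use a direct consequence of [6, Theorem 1.1]. Suppose that $G$ is centred with variance one, and that $|D_\omega G|$ and $|D_\omega D_{\omega'}G|$ are at most $a$. Suppose that, for each $\omega$, the second difference vanishes for all $\omega'$ outside a deterministic set of intensity at most $b$. If $\pi$ has total mass $|\pi|$, the Wasserstein distance from $G$ to $\mathcal N(0,1)$ is at most
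$$5a^2b\,|\pi|^{1/2}+a^3|\pi|.\tag{6}$$

In our model, $S_k(\nu)=\mathbb E_\nu[Z_k/\nu_k-1\mid Y]$, so $\mathcal F(\nu)\preceq\operatorname{diag}(1/\nu_k)$. For $G=G(Y)$, Poisson summation by parts gives
$$\operatorname{Cov}_\nu(S_k(\nu),G)=\int g_1\,dQ_k.\tag{7}$$
When $G$ has polynomial growth, this also equals $\partial_{\nu_k}\mathbb E_\nu G$.

### A.2 The loss at one site

Let $ct\le\lambda_v\le Ct$ for all $v$, and let $\mathbb S$ be the set of finite sums of elements of $V$, including $0$. A function $\varphi:\mathbb S\to\mathbb R$ *extends* $\psi\in\mathbb R^V$ if $\varphi(0)=0$ and $\varphi(v)=\psi_v$ on $V$. With $\partial_v\varphi(u)=\varphi(u+v)-\varphi(u)$, put
$$\kappa_r(\varphi)=\frac1{r!}\sum_{v_1,\dots,v_r}\lambda_{v_1}\cdots\lambda_{v_r}\big(\partial_{v_1}\cdots\partial_{v_r}\varphi(0)\big)^2.$$

The space $\mathbb L^\perp$ has a basis of integer vectors. We fix one and write its elements as *relations* $\sum_av_a=\sum_bv'_b$. Then $|\psi-\bar\psi|^2$ is comparable to the sum, over these relations, of $(\sum_a\psi_{v_a}-\sum_b\psi_{v'_b})^2$.

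**Lemma 5.** *The matrix $F(\lambda)$ is invertible, and the following hold.*

*(i) $\psi^\top\Xi(\lambda)\psi$ is the minimum of $\sum_{r\ge2}\kappa_r(\varphi)$ over the extensions $\varphi$ of $\psi$.*

*(ii) $\Xi(\lambda)$ vanishes on $\mathbb L$, and $0\preceq\Xi(\lambda)\preceq Ct^2e^{Ct}\mathrm{Id}$. If $t\ge1$, then $\psi^\top\Xi(\lambda)\psi\ge ct^2|\psi-\bar\psi|^2$.*

*(iii) Given $\delta,L,\varepsilon>0$, there is $r_0$ such that, whenever $\delta\le t\le L$ and $\varphi$ extends $\psi$,*
$$\sum_{r=2}^{r_0}\kappa_r(\varphi)\ge\psi^\top\Xi(\lambda)\psi-\varepsilon t|\psi|^2.$$

*Proof.* If $\sum_v\alpha_vs_v=0$, then $\sum_v\alpha_v(p_\lambda(\cdot-v)-p_\lambda)=0$ on $\mathbb Z^d$. The Fourier transform of $p_\lambda$ never vanishes. Hence $\sum_v\alpha_v(e^{\mathrm i z\cdot v}-1)=0$ for all real $z$, and $\alpha=0$. Thus $F(\lambda)$ is invertible.

(i) Let $M$ be the Poisson vector of the isolated site and $U=\sum_vvM_v$. For a centred $G(U)\in L^2$, the function $\varphi(u)=\mathbb EG(U+u)$ extends $(\operatorname{Cov}(G,s_v))_v$. By (4), $\operatorname{Var}G=\sum_{r\ge1}\kappa_r(\varphi)$.

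Conversely, let $\varphi$ be an extension for which this sum is finite. Let $G(M)$ be centred with kernels $\partial_{v_1}\cdots\partial_{v_r}\varphi(0)$. By (5), $\mathbb EG(M+\alpha)=\varphi(\sum_v\alpha_vv)$ for $\alpha\in\mathbb N^V$. We claim that $G$ depends only on $U$.

Suppose that $\sum\alpha_vv=\sum\alpha'_vv$. Since $G\in L^2$, the series
$$z\mapsto\sum_{m\in\mathbb N^V}\big(G(m+\alpha)-G(m+\alpha')\big)\frac{z^m}{m!}$$
is entire. Its derivative of multi-index $\gamma$ at $\lambda$ is a multiple of $\mathbb E[G(M+\gamma+\alpha)-G(M+\gamma+\alpha')]=0$. The series is therefore zero, and $G(\alpha)=G(\alpha')$, as claimed.

It follows that the minimum of $\sum_{r\ge1}\kappa_r$ is the least variance of a function of $U$ whose covariances with the $s_v$ are the $\psi_v$. By orthogonal projection, this equals $\psi^\top F(\lambda)^{-1}\psi$. Subtracting $\kappa_1=\sum_v\lambda_v\psi_v^2$ proves (i).

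(ii) If $\psi\in\mathbb L$, use a linear extension in (i). For the upper bound, extend $\psi$ by zero, so that differences of order $r$ are at most $2^r|\psi|$.

For the lower bound, apply Newton's formula to both sides of a relation. It expresses $\sum_a\psi_{v_a}-\sum_b\psi_{v'_b}$ through boundedly many differences of $\varphi$ of order at least two. When $t\ge1$, the square of each is at most $Ct^{-2}\sum_{r\ge2}\kappa_r(\varphi)$.

(iii) First, $F$ is continuous, and hence so is $\Xi$. Indeed,
$$\frac{p_\lambda(y-v)^2}{p_\lambda(y)}\le\lambda_v^{-2}\,\mathbb E_\lambda[M_v^2;U=y].$$
Locally in $\lambda$, the law of $M$ is bounded by a constant times a fixed Poisson law, so dominated convergence applies.

If (iii) fails, there are counterexamples with $r_0\to\infty$ and $|\psi|=1$. By (ii), each fixed difference of $\varphi$ at $0$ stays bounded along them, and so does each value of $\varphi$. Extract a subsequence along which $\lambda$, $\psi$ and all values of $\varphi$ converge. By Fatou's lemma, the limit satisfies $\sum_{r\ge2}\kappa_r(\varphi)\le\psi^\top\Xi(\lambda)\psi-\varepsilon\delta$. This contradicts (i). ∎

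### A.3 The optimal weights

Put $\|\Psi\|^2=|\beta|^2+\sum_jw_j|\psi_j|^2$ and $\mu=n^{-1}\sum_kN_kQ_k$. Since $\Psi^\top\Sigma\Psi=n\int(\Psi\cdot\xi)^2d\mu$, we have
$$cn\|\Psi\|^2\le\Psi^\top\Sigma\Psi\le Cn\|\Psi\|^2,\qquad|A^\top\Psi|\le C\|\Psi\|.\tag{8}$$
The upper bounds use (H1). The lower bound uses the unit records and singletons of (H2).

The concave function
$$\mathcal C_h(\Psi)=2n\,\Psi\cdot Ah-\Psi^\top(\Sigma+\Xi)\Psi$$
has maximum $n^2h^\top\mathcal I(N)h$, attained at $\Psi^h$. Call $\Psi$ *linear* if every $\psi_j$ lies in $\mathbb L$. The corresponding statistics $\Psi\cdot X$ are exactly the linear functions of $Y$, and $\Xi\Psi=0$. By the Gauss–Markov theorem, the maximum of $\mathcal C_h$ over linear $\Psi$ is $n^2h^\top\mathcal I_{\rm lin}(N)h$. Hence (H3) gives
$$\mathcal I(N)\succeq\mathcal I_{\rm lin}(N)\succeq(c/n)\,\mathrm{Id}.$$
Jensen's inequality gives $\Psi^\top\Sigma\Psi\ge\sum_kN_k(A^\top\Psi)_k^2$, and therefore $\mathcal I(N)\preceq\operatorname{diag}(1/N_k)$.

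**Lemma 6.** *For bounded $h$, the vector $\Psi^h=(\beta,(\psi_j)_j)$ satisfies*
$$|\beta|+|\psi_j|\le C,\quad|F(\lambda_j)^{-1}\psi_j|\le Ct_j,\quad|\psi_j-\bar\psi_j|\le C\min(1,t_j^{-1}),\quad\psi_j^\top\Xi_j\psi_j\le C.$$

*Proof.* From $\mathcal C_h(\Psi^h)\ge0$ and (8), we get $\|\Psi^h\|\le C$. In row $(j,v)$ of $\Sigma\Psi^h$, the pairing of each mark with itself contributes $\lambda_{j,v}\psi_{j,v}$. By (H1), the other terms are bounded in total by
$$Ct_j\Big(|\beta|+\sum_{j'}w_{j'}|\psi_{j'}|\Big)\le Ct_j.$$
Also $(nAh)_{j,v}=O(t_j)$. The equation $(\Sigma+\Xi)\Psi^h=nAh$ thus gives $|F(\lambda_j)^{-1}\psi_j|\le Ct_j$.

Since $F(\lambda_j)\preceq\operatorname{diag}(1/\lambda_{j,v})$, we deduce $|\psi_j|\le C$ and $|\Xi_j\psi_j|\le Ct_j$. This settles the case $t_j\le1$. For $t_j\ge1$, Lemma 5(ii) gives
$$ct_j^2|\psi_j-\bar\psi_j|^2\le\psi_j^\top\Xi_j\psi_j=(\psi_j-\bar\psi_j)^\top\Xi_j\psi_j\le Ct_j|\psi_j-\bar\psi_j|,$$
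which yields the last two bounds. ∎

### A.4 Upper bound on the exact information

**Proposition 7.** *We have $\mathcal F(N)\preceq\mathcal I(N)+o(1/n)\,\mathrm{Id}$.*

*Proof.* Let $|h|\le1$ and $G=n\,h\cdot S(N)$, so that $\operatorname{Var}G=n^2h^\top\mathcal F(N)h\le Cn$. The records form a Poisson process of intensity $n\mu$. By (4), the kernels of $G$ satisfy
$$\int g_r^2\,d\mu^{\otimes r}\le Cr!\,n^{1-r}.\tag{9}$$
For a list $\mathsf O$ of records, let $\Phi(\mathsf O)$ be the left side of (5). Since $G$ is a function of $Y$, **$\Phi(\mathsf O)$ depends only on the total observed contribution of $\mathsf O$.** We will compare lists with the same total.

Let $\mu_j$ be $w_j^{-1}$ times the restriction of $\mu$ to records with a mark at $j$. Its mass is at most $C$. A tuple of records has at most $R$ common sites. So (9) gives, for $p\ge1$ and $q\ge0$,
$$\sum_{t_j\ge\tau}w_j\int g_{p+q}^2\,d\mu_j^{\otimes p}d\mu^{\otimes q}\le R\Big(\frac n\tau\Big)^{p-1}\int g_{p+q}^2\,d\mu^{\otimes(p+q)}\le C_{p,q}\,\tau^{1-p}n^{-q}.\tag{10}$$

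Two domination properties follow from (H1) and (H2).

- We have $\delta_{\iota_i}\le C\mu$ and $\delta_{\sigma(j,v)}\le C\mu_j$.
- Select $q$ marks of a record by their ranks, and map the record to their singletons. The image of $\mu$ is at most $C\mu^{\otimes q}$. So is the image of $\mu_j$, on the event that the selected marks are outside $j$.

For the second property, sum (H1) over the unselected marks, and bound each remaining weight by (H2).

Define $\Psi$ by
$$\beta_i=g_1(\iota_i),\qquad\psi_m=g_1(\sigma(m))-\beta\cdot b(m).$$
By (9) and (H2), $\|\Psi\|\le C$.

Below we *balance* two lists by adding unit records to each until their total bases agree. Only boundedly many choices of added records occur, and we treat each choice separately.

**Step 1: single records.** Balance a record $\omega$ against the list of the singletons of its marks. The resulting lists have the same $\Phi$. Expand both by (5). The terms of order one differ by $g_1(\omega)-\Psi\cdot\xi(\omega)$. Every other term is a kernel of order $q\ge2$, whose arguments have distribution at most $C\mu^{\otimes q}$. By (9),
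$$\int(g_1-\Psi\cdot\xi)^2d\mu\le C/n.\tag{11}$$

**Step 2: busy sites.** Fix $L\ge1$ and a relation $\sum_av_a=\sum_bv'_b$. Balance $(\sigma(j,v_a))_a$ against $(\sigma(j,v'_b))_b$ and expand. The terms of order one differ by $\sum_a\psi_{j,v_a}-\sum_b\psi_{j,v'_b}$.

Every other term involves $p$ singletons at $j$ and $q$ unit records, with $p+q\ge2$. Apply (10) with $\tau=L$, or (9) if $p=0$. For $n\ge L$, summing over the relations gives
$$\sum_{t_j>L}w_j|\psi_j-\bar\psi_j|^2\le C/L,\tag{12}$$
where $C$ does not depend on $L$.

**Step 3: records meeting at a site.** Fix $\delta\in(0,1]$. For each $u\in\mathbb S$, choose a shortest representation as a sum of elements of $V$. Let $\mathsf S_j(u)$ be the corresponding list of singletons at $j$, with total base $b_j(u)$. Set
$$\varphi_j(u)=\Phi(\mathsf S_j(u))-\beta\cdot b_j(u).$$
This function extends $\psi_j$.

Let $\Omega_j$ be the set of records with exactly one mark at $j$. Take $\omega_1,\dots,\omega_p\in\Omega_j$, with jumps $v_1,\dots,v_p$ at $j$. Let $\mathsf O$ list the singletons of all their other marks. Balance $(\omega_1,\dots,\omega_p)$ against $(\mathsf S_j(\sum_av_a),\mathsf O)$, and expand both sides by (5).

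On the first side, collect the terms involving only the $\omega_a$. On the second, collect those involving only $\mathsf S_j(\sum_av_a)$. Together with the remaining terms of order one, this gives
$$\Phi(\omega_1,\dots,\omega_p)=\varphi_j\Big(\sum_av_a\Big)+\sum_a\big(\Psi\cdot\xi(\omega_a)-\psi_{j,v_a}\big)+\mathrm{err}.\tag{13}$$
Each term of $\mathrm{err}$ has order at least two, and contains a unit record or an element of $\mathsf O$. By domination, it is controlled by (10) with $q\ge1$, or by (9) with $r\ge2$. Hence
$$\sum_{t_j\ge\delta}w_j\int_{\Omega_j^p}\mathrm{err}^2\,d\mu_j^{\otimes p}\le C_{p,\delta}/n.$$

The kernel $g_r$ is the alternating sum of $\Phi$ over the sublists of its arguments. For $r\ge2$, the additive term of (13) cancels in this sum. Therefore
$$\sum_{t_j\ge\delta}w_j\int_{\Omega_j^r}\big(g_r-\partial_{v_1}\cdots\partial_{v_r}\varphi_j(0)\big)^2d\mu_j^{\otimes r}\le C_{r,\delta}/n.\tag{14}$$

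**Step 4: the variance.** Call a site *intermediate* if $\delta\le t_j\le L$. Fix $\varepsilon>0$, and take $r_0$ from Lemma 5(iii). In this step, $O(\cdot)$ may depend on $\delta,L,\varepsilon$, while $C$ does not.

Let $2\le r\le r_0$ and let $j$ be intermediate. Let $\Omega_j^{(r)}\subset\Omega_j^r$ consist of the tuples in which $\omega_1$ and $\omega_2$ share no other intermediate site. These sets are disjoint as $j$ varies.

Records with two marks at $j$ have $\mu$-mass $O(w_j^2)$. The squared weights of the intermediate sites sum to at most $L/n$. By (H1), the tuples of $\Omega_j^{(r)}$ with prescribed jumps $v_1,\dots,v_r$ at $j$ therefore have $(n\mu)^{\otimes r}$-mass
$$\lambda_{j,v_1}\cdots\lambda_{j,v_r}\big(1+O(1/n)\big).$$

On $\Omega_j^r$ we have $(n\mu)^{\otimes r}=n\,t_j^{r-1}w_j\,\mu_j^{\otimes r}$. So the difference in (14) has $L^2((n\mu)^{\otimes r})$-norm $O(1)$ on the union of the $\Omega_j^{(r)}$, while $g_r$ has norm $O(\sqrt n)$. The triangle inequality yields
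$$\frac{n^r}{r!}\int g_r^2\,d\mu^{\otimes r}\ge\sum_{\delta\le t_j\le L}\kappa_r(\varphi_j)-O(\sqrt n),$$
where $\kappa_r(\varphi_j)$ is computed with $\lambda_j$. Sum over $2\le r\le r_0$, and use (11) for $r=1$. By (4) and Lemma 5(iii),
$$\operatorname{Var}G\ge\Psi^\top\Sigma\Psi+\sum_{\delta\le t_j\le L}\psi_j^\top\Xi_j\psi_j-C\varepsilon n-O(\sqrt n).$$

Let $\Psi'$ be obtained from $\Psi$ by replacing $\psi_j$ with $\bar\psi_j$ whenever $t_j>L$. By (12), $\|\Psi'-\Psi\|\le CL^{-1/2}$. These sites contribute nothing to $\Psi'^\top\Xi\Psi'$. The sites with $t_j<\delta$ contribute at most $C\delta n$, by Lemma 5(ii). Using (7), (8) and (11), we obtain
$$\operatorname{Var}G=2n\sum_kh_k\int g_1dQ_k-\operatorname{Var}G\le\mathcal C_h(\Psi')+Cn(\varepsilon+\delta+L^{-1/2})+O(\sqrt n).$$
Finally, $\mathcal C_h(\Psi')\le n^2h^\top\mathcal I(N)h$. Divide by $n$ and let $n\to\infty$. Then let $\varepsilon,\delta\to0$ and $L\to\infty$. ∎

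### A.5 Attaining the bound

**Proposition 8.** *Let $h$ be bounded, let $\nu,\nu'=N+O(\sqrt n)$ be deterministic, and put $W=W_\nu^h$. Then*
$$\nabla_{\nu'}\mathbb E_{\nu'}W=n\mathcal I(\nu)h+o(1),\qquad\operatorname{Var}_{\nu'}W=n^2h^\top\mathcal I(\nu)h+o(n).\tag{15}$$

*Proof.* The weights and matrices are computed at $\nu$. We first study a site with $t_j\le\ell$.

**Step 1: the isolated site.** Under the independent Poisson law with means $\lambda_j$,
$$\operatorname{Cov}(\chi_j,s_v)=\psi_{j,v},\qquad\operatorname{Var}\chi_j=\psi_j^\top F(\lambda_j)^{-1}\psi_j=O(t_j).$$
By Lemma 6, $\chi_j$ is the conditional expectation, given $Y_j$, of a linear function of $M_j$ with bounded coefficients. Jensen's inequality gives $\mathbb E\chi_j^4\le C(t_j+t_j^4)$. Hence
$$\mathbb E(\chi_j-\bar\chi_j)^2\le\ell^{-4}\,\mathbb E\chi_j^4\le Ct_j/\ell.$$
Since $\operatorname{Var}s_v\le1/\lambda_{j,v}$, clipping changes the covariances by $O(\ell^{-1/2})$. It changes the variance by $O(t_j\ell^{-1/2})$.

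**Step 2: the true law.** Under $\mathbb P_{\nu'}$, records with several marks at $j$ have intensity $O(t_jw_j)$. Those with exactly one mark at $j$, of jump $v$, have intensity $\lambda_{j,v}+O(t_jw_j+t_j/\sqrt n)$. The law of $M_j$ is thus within $O(t_j/\sqrt n)$ of the law of Step 1 in total variation. As $|\bar\chi_j|\le\ell^2$, we obtain, uniformly in $j$,
$$\mathbb E_{\nu'}[\bar\chi_j(Y_j+v)-\bar\chi_j(Y_j)]=\psi_{j,v}+o(1),\qquad\operatorname{Var}_{\nu'}\bar\chi_j(Y_j)=\psi_j^\top F(\lambda_j)^{-1}\psi_j+o(t_j).$$
In the expansion (4) for $\bar\chi_j(Y_j)$, the first term is therefore $\sum_v\lambda_{j,v}\psi_{j,v}^2+o(t_j)$. The other terms add up to $\psi_j^\top\Xi_j\psi_j+o(t_j)$.

**Step 3: summation.** At sites with $t_j>\ell$, Lemma 6 gives $|\psi_j-\bar\psi_j|\le C/\ell$. Records with two marks at the same site of load $t_j\le\ell$ have total $\mu$-mass $O(\ell/n)$. Consequently the first kernel of $W$ equals $\Psi^h\cdot\xi+o(1)$ in $L^2(\mu)$.

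Since $A^\top\Psi^h=n\mathcal I(\nu)h$, identity (7) gives the first part of (15). The first term of (4) for $W$ is $\Psi^{h\top}\Sigma\Psi^h+o(n)$.

The higher kernels of $W$ are the sums of those of the $\bar\chi_j(Y_j)$. The kernel of order $r$ at site $j$ is bounded by $2^r\ell^2$, and vanishes unless all its arguments have a mark at $j$. By (H1), the cross terms between distinct sites are bounded in total by
$$\sum_{j\ne j':\,t_j,t_{j'}\le\ell}\ \sum_{r\ge2}\frac{4^r\ell^4}{r!}(Cnw_jw_{j'})^r\le C\ell^4\Big(n\sum_{t_j\le\ell}w_j^2\Big)^2\le C\ell^6.$$
Since $\sum_jt_j=n$, the diagonal terms sum to $\sum_{t_j\le\ell}\psi_j^\top\Xi_j\psi_j+o(n)$. There are at most $n/\ell$ other sites, and each has $\psi_j^\top\Xi_j\psi_j\le C$. Thus $\operatorname{Var}_{\nu'}W=\Psi^{h\top}(\Sigma+\Xi)\Psi^h+o(n)$, which is the second part of (15). ∎

### A.6 Proof of Theorem 1

**Step 1: information.** By (7) and (15),
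$$0\le\operatorname{Var}_{\nu'}\big(n\,h\cdot S(\nu')-W_\nu^h\big)=n^2h^\top\big(\mathcal F(\nu')-\mathcal I(\nu)\big)h+o(n).$$
With Proposition 7, this gives $\mathcal I(\nu)\preceq\mathcal F(\nu')\preceq\mathcal I(\nu')$, up to $o(1/n)$. Exchange $\nu$ and $\nu'$. We conclude that, uniformly for $\nu,\nu'=N+O(\sqrt n)$,
$$\mathcal I(\nu),\ \mathcal F(\nu)=\mathcal I(N)+o(1/n),\qquad\operatorname{Var}_{\nu'}\big(n\,h\cdot S(\nu')-W_\nu^h\big)=o(n).\tag{16}$$
Together with Section A.3, this proves (a).

**Step 2: normality of the score.** The first and second differences of $W=W_N^h$ are $O(\ell^2)$. A second difference vanishes unless the two records share a site with $t_j\le\ell$. For a given record, the records sharing such a site with it have intensity $O(\ell)$.

For fixed $h\ne0$ we have $\operatorname{Var}W\ge cn$. By (6), the standardized $W$ is within $O(\ell^6/\sqrt n)$ of $\mathcal N(0,1)$. Now use (16) and the Cramér–Wold device, along subsequences where $n\mathcal I(N)$ converges. This gives the Gaussian limit in (b).

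**Step 3: the likelihood ratio.** Put $N_\tau=N+\tau\sqrt n\,h$. The log-likelihood ratio equals $\int_0^1\sqrt n\,h\cdot S(N_\tau)\,d\tau$. By (16), the integrand differs from $(W-\mathbb E_{N_\tau}W)/\sqrt n$ by $o(1)$ in $L^2(\mathbb P_{N_\tau})$, uniformly in $\tau$.

Comparison with the Poisson likelihood of $Z$ shows that $\mathcal L(N)/\mathcal L(N_\tau)$ is bounded in $L^2(\mathbb P_{N_\tau})$. By the Cauchy–Schwarz inequality, the difference is then $o(1)$ in $L^1(\mathbb P_N)$. By (15),
$$\frac{\mathbb E_{N_\tau}W-\mathbb E_NW}{\sqrt n}=\tau\,n\,h^\top\mathcal I(N)h+o(1).$$
Integrating in $\tau$ proves the expansion in (b) for each $h$.

For uniformity, write
$$\frac{\mathcal L(N+\sqrt n\,h)}{\mathcal L(N)}=\mathbb E_N\Big[\prod_k\Big(1+\frac{\sqrt n\,h_k}{N_k}\Big)^{Z_k}e^{-\sqrt n\,h_k}\ \Big|\ Y\Big].$$
This is an entire function of $h\in\mathbb C^K$, with second absolute moment at most $\exp(\sum_k|h_k|^2/\theta_k)$. By Cauchy's formula, its Lipschitz constant on any bounded set is $O_{\mathbb P}(1)$. The exponential of the quadratic approximation has the same property, and is bounded away from zero in probability. A finite net gives uniformity and completes (b).

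**Step 4: localization of the MLE.** Given $Z=z$, the estimator $\widetilde N$ is a sum of $|z|_1$ independent bounded vectors, with total mean $z$. Hoeffding's inequality shows that $\mathbb P(Y=y\mid Z=z)\to0$ as $|z|\to\infty$. Hence the continuous function $\mathcal L$ vanishes at infinity, and the MLE exists.

Let $1\le u\le c\sqrt n$ and $\mathcal A=\{|\widetilde N-N|\le u\sqrt n/4\}$. Bernstein's inequality for compound Poisson sums gives $\mathbb P_N(\mathcal A^c)\le Ce^{-cu^2}$. Since $\mathcal L(\widehat N)\ge\mathcal L(N)$,
$$\mathbb P_N\big(\mathcal A,\ |\widehat N-N|>u\sqrt n\big)\le\sum_z\mathbb P(\mathcal A\mid Z=z)\sup_{|\nu-N|>u\sqrt n}\mathbb P_\nu(Z=z).\tag{17}$$
When all $z_k\ge1$, Stirling's formula gives
$$\mathbb P_\nu(Z=z)\le\prod_kz_k^{-1/2}\exp\big(-(\sqrt{z_k}-\sqrt{\nu_k})^2\big).\tag{18}$$
The terms of (17) with $|z-N|\le u\sqrt n/2$ therefore sum to at most $Cu^Ke^{-cu^2}$.

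For the other terms, $\mathcal A$ implies $|\widetilde N-z|\ge|z-N|/2$. Hoeffding's inequality gives
$$\mathbb P(\mathcal A\mid Z=z)\le C\exp\Big(-\frac{c|z-N|^2}{n+|z-N|}\Big).$$
Bound the supremum in (17) by $Cn^{-K/2}$ when $|z-N|\le\min_kN_k/2$, and by $1$ otherwise. These terms sum to at most $Ce^{-cu^2}+Ce^{-cn}$. This proves the tail bound, which is trivial for $u\le1$.

Thus $(\widehat N-N)/\sqrt n$ is tight. The uniform quadratic expansion in (b), together with $n\mathcal I(N)\succeq c\,\mathrm{Id}$, gives the expansion of $\widehat N$ and its Gaussian limit. Finally, (16) allows us to replace $\mathcal I(N)$ by $\mathcal I(\widehat N)$. ∎

### A.7 Proof of Corollary 2

Let $q_k$ be the mass of the empty record under $Q_k$. Split $Z=Z'+Z''$ into nonempty and empty records. Then $Z''$ is independent of $(Y,Z')$.

The argument of Step 2 above applies to every linear combination of $W_N^h$ and $Z'$, viewed as a functional of the process of records with their types. Combinations with variance $o(n)$ have a degenerate limit. So, along subsequences, the vector
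$$n^{-1/2}\big(\mathcal I(N)^{-1}S(N),\ Z'-\mathbb EZ',\ Z''-\mathbb EZ''\big)$$
converges to a centred Gaussian vector $(U,\zeta',\zeta'')$.

Fixing the sizes means conditioning on $Z=N$. By the local limit theorem for Poisson variables, the conditional law of $(Y,Z')$ has density
$$\prod_kq_k^{-1/2}\exp\Big(-\frac{(Z'_k-\mathbb EZ'_k)^2}{2q_kN_k}\Big)+o(1)$$
with respect to its law under $\mathbb P_N$, with a uniform error. This density is bounded, so the expansion in Theorem 1(c) remains valid. Its limit is the density that conditions $(U,\zeta')$ on $\zeta'+\zeta''=0$.

Now $\operatorname{Cov}Z=\operatorname{diag}(N)$, and
$$\operatorname{Cov}\big(\mathcal I(N)^{-1}S(N),Z\big)=\mathcal I(N)^{-1}\mathcal F(N)\operatorname{diag}(N)=\operatorname{diag}(N)+o(n).$$
Gaussian conditioning gives the covariance $\mathcal I(N)^{-1}-\operatorname{diag}(N)$. This is at least $cn\,\mathrm{Id}$ for large $n$, because discarding the empty records shows that $\mathcal F(N)\preceq\operatorname{diag}((1-q_k)/N_k)$. ∎

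## B Study of the explicit estimators

With probability arbitrarily close to one, the trial value lies in a deterministic set of boundedly many points within $O(\sqrt n)$ of $N$. It therefore suffices to treat a deterministic $\nu=N+O(\sqrt n)$.

### B.1 Proof of Theorem 3

Put $\mathbf W=(W_\nu^{e_k})_{k\le K}$. By (16), $\mathbf W-\mathbb E_N\mathbf W=nS(N)+o_{\mathbb P}(\sqrt n)$. By (15),
$$\mathbb E_N\mathbf W-\mathbb E_\nu\mathbf W=n\mathcal I(\nu)(N-\nu)+o(\sqrt n).$$
Adding these identities and using (16) gives $\widehat N^{\rm os}=N+\mathcal I(N)^{-1}S(N)+o_{\mathbb P}(\sqrt n)$. Theorem 1(c) concludes. ∎

### B.2 Proof of Theorem 4(a)

Let $\bar\Psi$ be obtained from $\Psi^h$ by projecting every $\psi_j$ on $\mathbb L$. For $|h|\le1$, (8) and Lemma 6 give
$$\mathcal C_h(\Psi^h)-\mathcal C_h(\bar\Psi)=(\Psi^h-\bar\Psi)^\top(\Sigma+\Xi)(\Psi^h-\bar\Psi)\le C\sum_j\big(t_j|\psi_j-\bar\psi_j|^2+1\big)\le CJ.$$
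This proves the matrix inequality.

The covariance of $Y$ is a linear combination of positive semidefinite matrices with coefficients $N_k$. Replacing $N$ by $\nu$ thus changes the variance of every linear statistic by a factor $1+o(1)$. By optimality of $\Pi_\nu$ and $\Pi_N$, we get $\operatorname{Cov}_N(\Pi_\nu Y)=\mathcal I_{\rm lin}(N)^{-1}+o(n)$.

Unbiasedness gives $\operatorname{Cov}_N(\Pi_\nu Y,S(N))=\mathrm{Id}$. Hence
$$\operatorname{Cov}_N\big(\Pi_\nu Y-\mathcal F(N)^{-1}S(N)\big)=\mathcal I_{\rm lin}(N)^{-1}-\mathcal F(N)^{-1}+o(n).$$
This is $o(n)$ when $J/n\to0$, and Theorem 1 concludes. ∎

## C Proofs for the guiding example

### C.1 Proof of Theorem 4(b)

Sufficiency follows from part (a). For necessity, pass to a subsequence with $J\ge cn$. Take $h=\theta$, and let $\mathcal C^0(\Psi)=2n\Psi\cdot A\theta-\Psi^\top\Sigma\Psi$.

Define $\Psi^\circ$ by $\beta_i=1$ and $\psi_{j,e_i}=1$ for all $i,j$, with all other entries zero. A profile is supported on an interval. For a nonempty record, this interval either contains $x_0$ or begins in a gap with a jump $e_i$. So $\Psi^\circ\cdot\xi(\omega)=1$ for every nonempty record, and $\Sigma\Psi^\circ=nA\theta$. It follows that
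$$\mathcal C^0(\Psi^\circ)-\mathcal C^0(\Psi)=(\Psi-\Psi^\circ)^\top\Sigma(\Psi-\Psi^\circ).$$

Let $\Psi_{\rm lin}$ be the linear maximizer of $\mathcal C_\theta$. At every site, $\psi_{j,e_1}+\psi_{j,-e_1}$ equals $0$ for $\Psi_{\rm lin}$ and $1$ for $\Psi^\circ$. By (8), $\mathcal C^0(\Psi^\circ)\ge\mathcal C^0(\Psi_{\rm lin})+2c_1n$ for some $c_1>0$.

Let $\Psi'$ be $\Psi^\circ$ with the blocks of the sites $t_j>L$ set to zero. We have
$$\sum_{t_j>L}w_j\le\frac nL\sum_jw_j^2\le\frac CL.$$
For a large fixed $L$, we therefore get $\mathcal C^0(\Psi')\ge\mathcal C^0(\Psi_{\rm lin})+c_1n$. Lemma 5(ii) gives $\Psi'^\top\Xi\Psi'\le C_Ln$. Since $\mathcal C^0$ is concave and $\Xi\Psi_{\rm lin}=0$, for $s\in[0,1]$,
$$\mathcal C_\theta\big((1-s)\Psi_{\rm lin}+s\Psi'\big)\ge\mathcal C_\theta(\Psi_{\rm lin})+sc_1n-s^2C_Ln.$$
A small fixed $s$ yields $\theta^\top(\mathcal I(N)-\mathcal I_{\rm lin}(N))\theta\ge c/n$. All eigenvalues of both matrices have order $1/n$, so their inverses cannot differ by $o(n)$. ∎

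### C.2 Proof of (3)

The law of $Y$ given $Z$ does not depend on the parameter. With $\nu=n\theta$, the left side of (3) equals
$$n^{-K}\sum_z\mathbb E\Big[\int_{n\Theta}\mathbf 1_{\{|N^*-\nu|\le\rho\}}\,\mathbb P_\nu(Z=z)\,d\nu\ \Big|\ Z=z\Big].$$
This is at most $n^{-K}(2\rho)^K\sum_z\sup_{\nu\in n\Theta}\mathbb P_\nu(Z=z)$.

The last sum factorizes over the coordinates. In one coordinate, $\nu_k$ ranges over an interval. The values $z_k$ outside this interval contribute at most $2$, since the supremum is then attained at an endpoint. Those inside contribute $O(\sqrt n)$, by (18). The sum is thus $O(n^{K/2})$, which proves (3). ∎
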